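# Robust utility with an unbounded discount rate: a log-log criterion for the existence of the optimal model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust utility with a discounted entropy penalty on a finite horizon. The utility data have exponential moments of all orders, and the nonnegative discount rate $\delta$ is only assumed to be integrable along paths. We first show that the associated backward equation still has a unique solution with all exponential moments, and that this solution gives the value. We then prove that a worst-case model exists, among the models of finite penalty, whenever
$$\int_1^\infty \ln^+\ln\frac1{\mathbb P(\operatorname{ess\,sup}_t\delta_t>x)}\,\frac{dx}{x^2}=\infty .$$
Every tail bound for which this integral converges admits a counterexample. For a Cox–Ingersoll–Ross rate started at a positive value, some running utility has no worst-case model, and the robust utilities of all terminal claims in our class have a common upper bound. For the rate $q^{N_t}$ and the terminal claim $\kappa N_T$, with $N$ a Poisson process, $q>1$ and $\kappa\ge0$, a worst-case model exists if and only if $\kappa\le q^{q/(q-1)}\ln q/(q-1)$.

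**Key words:** robust utility, model uncertainty, discounted entropy, unbounded discount rate, backward stochastic differential equation, strict local martingale, jump model.

## 1. Introduction

In the approach to model uncertainty of Anderson, Hansen and Sargent [2] and Hansen et al. [7], an agent evaluates a plan under the least favourable model $\mathbb Q$. Each model is penalized by its discounted entropy with respect to a reference measure $\mathbb P$. Skiadas [12] identified this criterion with a recursive utility. Bordigoni, Matoussi and Schweizer [3] proved that the minimizing model exists in a general filtration. In a continuous filtration they described the value by a quadratic backward stochastic differential equation (BSDE).

Jeanblanc, Matoussi and Ngoupeyou [8] extended this description to filtrations with jumps, for unbounded claims. They read the density of the optimal model off the BSDE and used it to derive a maximum principle. Other penalties are treated by Faidi, Matoussi and Mnif [5] and by Kaakai, Matoussi and Tamtalini [10].

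In [3, 5, 8] the claim is unbounded but the random discount rate $\delta$ is bounded. This excludes the Cox–Ingersoll–Ross rate, and rates that grow without limit with the number of jumps. We ask:

> How unbounded can the discount rate be before the optimal model ceases to exist?

One might expect no restriction, since a nonnegative rate makes the driver of the BSDE monotone. Indeed, BSDEs with unbounded stochastic coefficients have been solved by Zhang, Li, Hu and Fan [14] for drivers that are Lipschitz in the martingale integrand, and by Ji and Fan [9] for sub-quadratic drivers. The paper [14] also gives a dual representation and sufficient conditions for its attainment. These results do not cover the entropy penalty, whose driver is quadratic-exponential.

For the entropy penalty there is a restriction, caused by a feedback. The minimizer can spend entropy to raise the rate, and a higher rate makes later entropy cheaper. In the limit it may drive the discount factor to zero at finite cost, which no measure $\mathbb Q\ll\mathbb P$ can do. To our knowledge this effect has not been studied before.

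We keep the exponential integrability of the data assumed in [8], and we minimize over all models of finite penalty. Our results are as follows.

1. For every nonnegative, pathwise integrable rate, the BSDE has a unique solution with all exponential moments. This solution gives the value, and an optimal model exists exactly when an associated local martingale is a martingale (Theorem 1).
2. The log-log condition of the abstract guarantees an optimal model for all data, in every filtration (Theorem 2). It is sharp among tail conditions (Theorem 4). It is necessary and sufficient for rates $\varphi(N_t)$, with $N$ a Poisson process and $\varphi$ positive, nondecreasing and of at most polynomial growth (Theorem 3).
3. For a Cox–Ingersoll–Ross rate with $\delta_0>0$, some running utility has no optimal model, and the robust utility of terminal claims is bounded above (Proposition 2).
4. For $\delta_t=q^{N_t}$ and the terminal claim $\kappa N_T$, with $q>1$ and $\kappa\geq0$, we find the critical value of $\kappa$ (Theorem 5). For $q=2$ it is $4\ln2$, whatever the horizon and the intensity.

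Several tools are borrowed. The stopping argument for comparison is that of [8, Proposition 2]. The a priori bound and the double truncation follow Briand and Hu [4]. Enlarging a set of densities to obtain a minimizer is familiar from Kramkov and Schachermayer [11], and reading a loss of mass as an explosion goes back to Föllmer [6]. Acciaio, Föllmer and Penner [1] treat discounting as a measure on the time axis, as we do. The proof of Theorem 2 is an Osgood-type argument, similar in spirit to that of Yudovich [13].

Section 2 sets up the problem. Section 3 treats the BSDE and the log-log condition. Section 4 constructs the counterexamples, and Section 5 computes the critical claim. Section 6 gives consequences for the maximization problem. The Appendix deals with the Cox–Ingersoll–Ross rate.

## 2. The Model and the Minimization Problem

Let $(\Omega,\mathcal G,\mathbb G,\mathbb P)$ be a filtered probability space satisfying the usual conditions, with $\mathcal G_0$ trivial and horizon $T\in(0,\infty)$. We write $\mathbb E$ for $\mathbb E^{\mathbb P}$.

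**Definition 1.** We use the following spaces.

- $L^{\exp}$ consists of the $\mathcal G_T$-measurable $X$ with $\mathbb E[e^{\gamma|X|}]<\infty$ for all $\gamma>0$.
- $D_0^{\exp}$ consists of the càdlàg adapted $X$ with $\sup_t|X_t|\in L^{\exp}$.
- $D_1^{\exp}$ consists of the progressively measurable $X$ with $\int_0^T|X_t|dt\in L^{\exp}$.

The next two assumptions hold throughout.

**Assumption A1.** The rate $\delta$ is nonnegative and progressively measurable, and $A_t:=\int_0^t\delta_sds$ satisfies $A_T<\infty$ a.s.

**Assumption A2.** The *data* $(U,\xi)$, a running utility and a terminal claim, belong to $D_1^{\exp}\times L^{\exp}$.

### 2.1. The robust criterion

Put $S=e^{-A}$. For $\mathbb Q\ll\mathbb P$ on $\mathcal G_T$, with density process $Z^{\mathbb Q}$, let
$$\mathcal R(\mathbb Q)=\mathbb E^{\mathbb Q}\Big[\int_0^T\delta_tS_t\ln Z_t^{\mathbb Q}\,dt+S_T\ln Z_T^{\mathbb Q}\Big].$$
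On $\mathcal Q=\{\mathbb Q\ll\mathbb P:\mathcal R(\mathbb Q)<\infty\}$ define
$$\Gamma(\mathbb Q)=\mathbb E^{\mathbb Q}\Big[\int_0^TS_tU_t\,dt+S_T\xi\Big]+\mathcal R(\mathbb Q),\qquad V(U,\xi)=\inf_{\mathbb Q\in\mathcal Q}\Gamma(\mathbb Q).$$
An *optimal model* is a minimizer in $\mathcal Q$. The formulas below show that these quantities are well defined and that $\mathcal Q$ contains all models of finite relative entropy. For bounded $\delta$ the two classes coincide, and we recover the problem of [8].

### 2.2. The discount clock

For $a\ge0$ put
$$\tau_a=\inf\{t:A_t>a\}\wedge T,\qquad \Omega_a=\{A_T>a\}=\{\tau_a<T\},\qquad C_a=\int_0^{\tau_a}U_t\,dt+\xi\mathbf 1_{\Omega_a^c}.$$
Then $A_{\tau_a}=a\wedge A_T$, and $C_a$ is $\mathcal G_{\tau_a}$-measurable. For bounded Borel $f$ on $[0,T]$, a change of variables gives
$$\int_0^T\delta_tS_tf_t\,dt+S_Tf_T=\int_0^\infty e^{-a}f_{\tau_a}da,\qquad \int_0^{\tau_a}\delta_tf_t\,dt=\int_0^af_{\tau_b}\mathbf 1_{\Omega_b}\,db. \tag{1}$$
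Fubini's theorem gives $\int_0^\infty e^{-a}C_a\,da=\int_0^TS_tU_tdt+S_T\xi$.

**Definition 2.** $\mathcal Z$ is the set of nonnegative càdlàg adapted processes $Z$ with $Z_0=1$ such that every stopped process $Z^{\tau_a}$ is a martingale and
$$\mathcal R(Z):=\int_0^\infty e^{-a}H_a(Z)\,da<\infty,\qquad\text{where } H_a(Z):=\mathbb E[Z_{\tau_a}\ln Z_{\tau_a}].$$

Since $H_a(Z)$ is nonnegative and nondecreasing in $a$,
$$H_a(Z)\le e^a\mathcal R(Z),\qquad \lim_{a\to\infty}e^{-a}H_a(Z)=0. \tag{2}$$
Since $Z_{\tau_a}=Z_T$ on $\Omega_a^c$,
$$\mathbb E[Z_{\tau_a};\Omega_a]\ \downarrow\ 1-\mathbb E[Z_T]\qquad(a\to\infty). \tag{3}$$
We shall use the standard entropy inequality: for $X\ge0$ and $\gamma>0$,
$$\mathbb E[Z_{\tau_a}X]\le\gamma^{-1}\big(H_a(Z)+\ln\mathbb E[e^{\gamma X}]\big). \tag{4}$$
It shows that for $Z\in\mathcal Z$ all integrals in
$$\Gamma(Z):=\int_0^\infty e^{-a}\mathbb E[Z_{\tau_a}C_a]\,da+\mathcal R(Z)=\mathbb E\Big[\int_0^TS_tZ_tU_t\,dt+S_TZ_T\xi\Big]+\mathcal R(Z) \tag{5}$$
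converge absolutely.

By (1) and Fubini's theorem, the martingales in $\mathcal Z$ are exactly the density processes of the members of $\mathcal Q$. For them the two definitions of $\mathcal R$ agree, as do those of $\Gamma$.

## 3. The BSDE and the Existence of the Optimal Model

### 3.1. The BSDE with an arbitrary rate

The BSDE of [8] is
$$dY_t=\Big(\delta_tY_t-U_t+\sum_i(e^{-y^i_t}+y_t^i-1)\lambda_t^i\Big)dt+\tfrac12d\langle M^c\rangle_t+dM_t^c+\sum_iy^i_t\,d\tilde N^i_t,\qquad Y_T=\xi.$$
Here $M^c$ is a continuous local martingale, and the $\tilde N^i$ are compensated counting processes with intensities $\lambda^i$ and no common jumps. By Itô's formula, these dynamics say that
$$Z_t^Y:=\exp\Big(Y_0-Y_t+\int_0^t(\delta_sY_s-U_s)\,ds\Big)$$
is the stochastic exponential of $-M^c+\sum_i\int(e^{-y^i}-1)d\tilde N^i$. We use the following formulation, which makes sense in any filtration.

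**Definition 3.** A *solution* for the data $(U,\xi)$ is a càdlàg adapted process $Y$ with $Y_T=\xi$ such that $Z^Y$ is a local martingale.

**Theorem 1.** *Assume A1 and A2.*

*(i) There is a unique solution $Y\in D_0^{\exp}$. The process $Z^*:=Z^Y$ is the unique minimizer of $\Gamma$ over $\mathcal Z$.*

*(ii) $V(U,\xi)=\Gamma(Z^*)=Y_0$. The infimum over models of finite relative entropy has the same value.*

*(iii) An optimal model exists if and only if $\mathbb E[Z_T^*]=1$. It is then unique and equivalent to $\mathbb P$, with density $Z_T^*$.*

*(iv) If $U=0$ and $\xi\ge0$, then $Y$ is the increasing limit of the solutions $Y^m\in D_0^{\exp}$ for the data $(0,(\xi\wedge m)\mathbf 1_{\{A_T\le m\}})$. Moreover $Y^m\ge0$, and $Y_t^m=0$ on $\{A_t>m\}$.*

**Proof.**

*Step 1: comparison.* Let $Y,Y'$ be solutions for data $(U,\xi)\le(U',\xi')$, and suppose that $Z^Y$ and $Z^{Y'}$ are martingales. For this comparison $U$ and $U'$ need only be pathwise integrable.

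Fix $t$ and let $\sigma=\inf\{s\ge t:Y_s\le Y_s'\}$. Then $\sigma\le T$, $Y_\sigma\le Y'_\sigma$, and $Y>Y'$ on $[t,\sigma)$. Hence
$$e^{-Y_t}=\mathbb E\Big[e^{-Y_\sigma+\int_t^\sigma(\delta Y-U)ds}\,\Big|\,\mathcal G_t\Big]\ge\mathbb E\Big[e^{-Y'_\sigma+\int_t^\sigma(\delta Y'-U')ds}\,\Big|\,\mathcal G_t\Big]=e^{-Y_t'},$$
so $Y\le Y'$.

Put $\Xi_t=|\xi|+\int_t^T|U_s|ds$ and
$$\underline Y_t=-\ln\mathbb E[e^{\Xi_t}|\mathcal G_t]\le0,\qquad \overline Y_t=-\ln\mathbb E[e^{-\Xi_t}|\mathcal G_t]\ge0.$$
These are solutions for the data $(\delta\underline Y-|U|,-|\xi|)$ and $(\delta\overline Y+|U|,|\xi|)$, and their exponentials are martingales. Jensen's inequality gives $\overline Y\le-\underline Y$. By comparison, every solution for which $Z^Y$ is a martingale satisfies
$$|Y_t|\le\ln\mathbb E[e^{\Xi_t}|\mathcal G_t]\le\Theta:=\ln\sup_s\mathbb E[e^{\Xi_0}|\mathcal G_s]. \tag{6}$$
By Doob's inequality, $\Theta\in L^{\exp}$.

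*Step 2: existence.* For integers $m,l\ge1$ let
$$\xi^{m,l}=(\xi^+\wedge m)\mathbf 1_{\{A_T\le m\}}-(\xi^-\wedge l)\mathbf 1_{\{A_T\le l\}}.$$
Define $U_t^{m,l}$ in the same way from $U_t$ and $A_t$. Consider the Banach space of càdlàg adapted processes with finite norm $\|Y\|=\|\sup_te^{2A_t}|Y_t|\|_{L^\infty}$, and the map
$$\Phi(Y)_t=-\ln\mathbb E\Big[\exp\Big(-\xi^{m,l}+\int_t^T(\delta_sY_s-U_s^{m,l})ds\Big)\Big|\,\mathcal G_t\Big].$$
The process $\Phi(0)$ is bounded and vanishes where $A_t>m\vee l$, so it has finite norm. Also
$$\int_t^T\delta_s|Y_s-Y_s'|ds\le\tfrac12e^{-2A_t}\|Y-Y'\|.$$
Thus $\Phi$ is a contraction of this space. Its fixed point $Y^{m,l}$ is a solution whose exponential is a bounded martingale.

By Step 1, $Y^{m,l}$ increases in $m$, decreases in $l$, and is bounded in absolute value by $\Theta$. Let $m\to\infty$ and then $l\to\infty$. At each passage the exponentials stopped at $\tau_a$ converge pointwise and are dominated by $\exp((2+a)\Theta+\Xi_0)$. Their terminal values therefore converge in $L^2$. By Doob's inequality the limit is a càdlàg martingale.

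Almost surely $\tau_a=T$ for large $a$. So the limit $Y$ is a solution, and it lies in $D_0^{\exp}$. Once uniqueness is known, (iv) follows from this construction, comparison with $0$, and (6).

*Step 3: verification.* Let $Y\in D_0^{\exp}$ be any solution. Put $Z^*=Z^Y$ and $G=\sup_t|Y_t|+\Xi_0\in L^{\exp}$. On $[0,\tau_a]$ we have $|\ln Z^*|\le(2+a)G$. Hence $Z^*$ stopped at $\tau_a$ is a martingale, and $H_a(Z^*)<\infty$.

With $\eta_a=Y_{\tau_a}\mathbf 1_{\Omega_a}$, the second formula in (1) gives
$$\ln Z^*_{\tau_a}+C_a=Y_0-\eta_a+\int_0^a\eta_b\,db.$$
Let $Z\in\mathcal Z$ or $Z=Z^*$, and set $\mu(a)=\mathbb E[Z_{\tau_a}\eta_a]$. As $\eta_b$ is $\mathcal G_{\tau_b}$-measurable,
$$\mathbb E\big[Z_{\tau_a}(\ln Z^*_{\tau_a}+C_a)\big]=Y_0-\mu(a)+\int_0^a\mu(b)\,db. \tag{7}$$
By (4), both $|\mu(a)|$ and $|\mathbb E[Z_{\tau_a}C_a]|$ are at most
$$\mathbb E[Z_{\tau_a}G]\le\tfrac14H_a(Z)+c, \tag{8}$$
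where $c$ does not depend on $a$ or $Z$.

For $Z=Z^*$, (7) and (8) give
$$H_a(Z^*)\le c'(1+a)+\tfrac12\int_0^aH_b(Z^*)\,db.$$
Gronwall's lemma yields $H_a(Z^*)\le c'(1+a)e^{a/2}$, so $Z^*\in\mathcal Z$.

For any $Z\in\mathcal Z$, (8) gives $\int_0^\infty e^{-a}|\mu(a)|da<\infty$. When we integrate (7) against $e^{-a}da$, the two terms in $\mu$ cancel. We obtain
$$\Gamma(Z)=Y_0+\int_0^\infty e^{-a}\,\mathbb E\Big[Z_{\tau_a}\ln\frac{Z_{\tau_a}}{Z^*_{\tau_a}}\Big]da.$$
Each expectation is the relative entropy of one probability measure with respect to another. Hence $\Gamma(Z)\ge Y_0$, with equality exactly when $Z=Z^*$.

*Step 4: conclusion.* By Step 3, two solutions in $D_0^{\exp}$ have the same initial value and the same exponential. Their difference $\Delta$ then satisfies $\Delta_t=\int_0^t\delta_s\Delta_sds$, so $\Delta=0$. This proves (i).

Write $H_a=H_a(Z^*)$. The stopped process $Z^n=(Z^*)^{\tau_n}$ is the density of a model of finite entropy. By (5) and (8),
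$$|\Gamma(Z^n)-\Gamma(Z^*)|\le e^{-n}(2H_n+c)+\int_n^\infty e^{-a}(2H_a+c)\,da.$$
This tends to $0$ by (2) and Definition 2, which proves (ii). Assertion (iii) follows from (i) and (ii). ∎

From now on, "the solution" means the one in $D_0^{\exp}$.

### 3.2. The log-log condition

Let $\delta^*$ be the essential supremum of $t\mapsto\delta_t$ on $[0,T]$, and let $F_\delta(x)=\mathbb P(\delta^*>x)$. For a nonincreasing $F:[1,\infty)\to[0,1]$ put
$$L_F(x)=\ln^+\ln\frac1{F(x)}\in[0,\infty],\qquad I(F)=\int_1^\infty\frac{L_F(x)}{x^2}\,dx,$$
with $\ln^+0=0$.

**Theorem 2.** *Assume A1 and $I(F_\delta)=\infty$. Then every $Z\in\mathcal Z$ is a martingale, so an optimal model exists for all data satisfying A2. Moreover $V(0,K)\to\infty$ as the constant claim $K$ tends to $\infty$.*

**Proof.** For $n\ge1$ let $x_n=\inf\{x\ge1:L_{F_\delta}(x)\ge2n\}$. These numbers are finite, and right-continuity gives $F_\delta(x_n)\le\exp(-e^{2n})$. For any rate, with $\inf\emptyset=\infty$,
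$$2\sum_{n\ge1}\mathbf 1_{\{x\ge x_n\}}\le L_{F_\delta}(x)\le2+2\sum_{n\ge1}\mathbf 1_{\{x\ge x_n\}}.$$
Therefore
$$I(F_\delta)=\infty\iff\sum_n1/x_n=\infty. \tag{9}$$

Let $E_n=\Omega_{n+1}\cap\{\tau_{n+1}-\tau_n<1/x_n\}\in\mathcal G_{\tau_{n+1}}$. On $\Omega_{n+1}$ the process $A$ increases by $1$ between $\tau_n$ and $\tau_{n+1}$. Hence $E_n\subset\{\delta^*>x_n\}$.

Apply (4) with $X=\mathbf 1_{E_n}$ and $\gamma=e^{2n}$, and then (2). For $Z\in\mathcal Z$ this gives
$$\mathbb E[Z_{\tau_{n+1}};E_n]\le e^{-2n}\big(e^{n+1}\mathcal R(Z)+\ln2\big)\le e^{1-n}(1+\mathcal R(Z)).$$
Given $m\ge1$, choose $M=M(m)$ with $\sum_{n=m}^{M-1}1/x_n>T$. Then $\Omega_M\subset\bigcup_{n=m}^{M-1}E_n$, so
$$\mathbb E[Z_{\tau_M};\Omega_M]\le5e^{-m}(1+\mathcal R(Z)). \tag{10}$$
Letting $m\to\infty$ and using (3), we get $\mathbb E[Z_T]=1$. So $Z$ is a martingale.

The function $K\mapsto V(0,K)$ is nondecreasing. Suppose it is bounded above by $c$. For $K>0$ the optimal model $\mathbb Q_K$ then has $\mathcal R(\mathbb Q_K)\le c$. By (10) there is an $M$, independent of $K$, with $\mathbb Q_K(A_T\le M)\ge1/2$. Hence $c\ge Ke^{-M}/2$ for all $K>0$, a contradiction. ∎

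**Remark 1.** The condition holds if $\mathbb E[\exp(e^{\varepsilon\delta^*})]<\infty$ for some $\varepsilon>0$. It also holds if $F_\delta(x)\le\exp(-e^{x/\ln x})$ for large $x$. Theorem 4 will show that the bound $\exp(-e^{x/\ln^2x})$ is not enough.

The condition is not necessary for each individual rate. For example, every $Z\in\mathcal Z$ is a martingale when $A_T$ is bounded, whatever the law of $\delta^*$.

## 4. Loss of the Optimal Model

### 4.1. Escape routes

We begin with an upper bound for solutions.

**Lemma 1.** *Let $Y$ be the solution for $(0,\xi)$, and let $\sigma\le\tau\le T$ be stopping times. Then*
$$e^{-Y_\sigma}\ge\mathbb E\big[\exp(-Y_\tau S_\tau/S_\sigma)\,\big|\,\mathcal G_\sigma\big].$$

**Proof.** Let $\pi$ be the random probability measure on $[\sigma,\tau]$ with density $\delta_tS_t/S_\sigma$ and an atom of mass $S_\tau/S_\sigma$ at $\tau$. Since $\pi([s,\tau])=S_s/S_\sigma$, Fubini's theorem gives
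$$\int\ln(Z_t^*/Z_\sigma^*)\,\pi(dt)=Y_\sigma-Y_\tau S_\tau/S_\sigma .$$
By Jensen's inequality, the exponential of the right side is at most $\int(Z_t^*/Z_\sigma^*)\pi(dt)$. This integral has conditional expectation at most $1$ given $\mathcal G_\sigma$, because $SZ^*+\int_0^\cdot\delta SZ^*dt$ is a nonnegative local martingale. ∎

The next definition describes a sequence of stages. Each stage yields a fixed amount of discounting, at an entropy cost that grows slowly.

**Definition 4.** An *escape route* for $\delta$ consists of deterministic times $0=t_0<t_1<\cdots\uparrow t_\infty<T$, a stopping time $\zeta>0$, a constant $\alpha\in(0,1/2]$, and real sequences $(k_n)$ and $(h_n)$. With $B_n=\{\zeta>t_n\}$, they must satisfy:

- **(R1)** $A_{\zeta\wedge t_{n+1}}-A_{t_n}\le1/2$ on $B_n$, and $A_{t_{n+1}}-A_{t_n}\ge\alpha$ on $B_{n+1}$.
- **(R2)** $\mathbb P(B_{n+1}|\mathcal G_{t_n})\ge e^{-k_n}$ on $B_n$, for all $n$.
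- **(R3)** For large $n$, $h_n>0$ and $\mathbb P(B_n)\le e^{-h_n}$. Moreover $h_{n+1}/h_n\to1$ and $k_n+\ln n=o(h_n)$.

In particular $\zeta<t_\infty$ a.s. The same objects also form an escape route for the stopped rate $\delta\mathbf 1_{[0,\zeta]}$.

**Proposition 1.** *Suppose that $\delta$ has an escape route.*

*(i) $\sup_{\xi\in L^{\exp}}V(0,\xi)<\infty$.*

*(ii) For the rate $\delta\mathbf 1_{[0,\zeta]}$, there is a nonnegative $\xi\in L^{\exp}$ such that $(0,\xi)$ has no optimal model.*

*(iii) For the rate $\delta$, there is a nonnegative $U\in D_1^{\exp}$ such that $(U,0)$ has no optimal model.*

**Proof.** After increasing $k_n$ we may assume $k_n\ge2\ln(n+2)$. Put
$$y_n=\sum_{j\ge n}e^{-\alpha(j-n)}k_j,\qquad\text{so that}\quad y_n=k_n+e^{-\alpha}y_{n+1}.$$
For large $n$ and all $j\ge n$, (R3) gives $h_j\le e^{\alpha(j-n)/2}h_n$. Hence $y_n<\infty$ and $y_n=o(h_n)$.

*Step 1: a bound independent of the claim.* Let $Y$ be the solution for $(0,\xi)$, with $\xi\ge0$. We claim that
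$$Y_{t_n}\le y_n\quad\text{on }B_n. \tag{11}$$
It suffices to prove this for the processes $Y^m$ of Theorem 1(iv). On $B_n$ we have $A_{t_n}\ge\alpha n$, so $Y^m_{t_n}=0$ there when $n>m/\alpha$. If the bound holds at $n+1$, then Lemma 1, (R1) and (R2) give, on $B_n$,
$$e^{-Y^m_{t_n}}\ge e^{-k_n}\exp(-e^{-\alpha}y_{n+1})=e^{-y_n}.$$
Backward induction proves (11). For any $\xi\in L^{\exp}$ we deduce $V(0,\xi)\le V(0,\xi^+)\le y_0$, which is (i).

*Step 2: the stopped rate.* Define
$$\xi=4y_n\quad\text{on }B_n\setminus B_{n+1}.$$
By (R3), $\sum_ne^{4\gamma y_n}\mathbb P(B_n)<\infty$ for every $\gamma>0$, so $\xi\in L^{\exp}$. Let $Y\ge0$ be the solution for $(0,\xi)$ with the stopped rate.

The variable $Z_T^*=\exp(Y_0-\xi+\int_0^\zeta\delta Y\,dt)$ is $\mathcal G_\zeta$-measurable. On $\{A_\zeta\le a\}\in\mathcal G_\zeta$, the time $\tau_a$ of the stopped rate equals $T$. Optional sampling gives $Z_\zeta^*=Z_T^*$ on this set, and hence almost surely. Thus $Y_\zeta=\xi$.

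Since $y_{n+1}\le e^\alpha y_n\le4y_n$, (11) now gives $Y_{\zeta\wedge t_{n+1}}\le4y_n$ on $B_n$. For $t\in[t_n,t_{n+1}]$, apply Lemma 1 with $\sigma=t$ and $\tau=(\zeta\wedge t_{n+1})\vee t$. It gives $Y_t\le4y_n$ on $\{\zeta>t\}$.

By (11) and (R1), on $B_n\setminus B_{n+1}$ we therefore have
$$\frac{Z_T^*}{Z_{t_n}^*}=\exp\Big(Y_{t_n}-4y_n+\int_{t_n}^\zeta\delta_tY_t\,dt\Big)\le e^{y_n-4y_n+2y_n}=e^{-y_n}.$$
As $\mathbb E[Z^*_{t_n}]\le1$,
$$\mathbb E[Z_T^*]\le\sum_{n\ge0}e^{-y_n}\le\sum_{n\ge0}(n+2)^{-2}<1.$$
Theorem 1(iii) gives (ii).

*Step 3: the original rate.* We pay out $\xi$ as running utility just after $\zeta$. Let $\varepsilon=1\wedge(T-t_\infty)$, and for $t\ge\zeta$ let
$$\vartheta_t=(A_t-A_\zeta+t-\zeta)/\varepsilon.$$
Then $\vartheta_T\ge1$. Set $\hat Y=Y$ on $[0,\zeta]$ and $\hat Y_t=\xi(1-\vartheta_t)^+$ for $t>\zeta$. Define
$$U_t=\big(\delta_t\hat Y_t+\xi(1+\delta_t)/\varepsilon\big)\mathbf 1_{\{t>\zeta,\ \vartheta_t<1\}}.$$
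Then $U\ge0$, $\int_0^TU_tdt\le2\xi$, $\hat Y\in D_0^{\exp}$ and $\hat Y_T=0$.

After $\zeta$ we have $d\hat Y=(\delta\hat Y-U)dt$. Hence $Z^{\hat Y}=Z^*_{\cdot\wedge\zeta}$, with $Z^*$ as in Step 2. So $\hat Y$ is the solution for the rate $\delta$ and the data $(U,0)$, and $\mathbb E[Z_T^{\hat Y}]<1$. ∎

### 4.2. Poisson-driven rates and sharpness

Let $N$ be a $\mathbb G$-Poisson process of intensity $\lambda>0$. For large $m$,
$$\mathbb P(N_T\ge m)\le(\lambda T)^m/m!\le\exp(-\tfrac12m\ln m). \tag{12}$$

**Theorem 3.** *Let $\delta_t=\varphi(N_t)$, where $\varphi$ is positive, nondecreasing and of at most polynomial growth. The following are equivalent:*

*(a) $\sum_{m\ge1}\dfrac1{m\varphi(m)}=\infty$;*

*(b) $I(F_\delta)=\infty$;*

*(c) an optimal model exists for all data satisfying A2;*

*(d) $V(0,K)\to\infty$ as $K\to\infty$.*

**Proof.** Assume (a). By (12) and $8>e^2$, the numbers in (9) satisfy $x_n\le1\vee\varphi(8^n)$ for large $n$. Cauchy condensation gives $\sum1/x_n=\infty$, which is (b). By Theorem 2, (b) implies (c) and (d).

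Assume now that (a) fails, so that $\sum_l1/\varphi(2^l)<\infty$. We construct an escape route. By Proposition 1, this rules out both (c) and (d).

Choose powers of two $d_l\le2^l$ with $d_l\to\infty$ and $\sum_ld_l/\varphi(2^l)<\infty$. Let $m_0=0$, and let $m_1<m_2<\cdots$ list the integers $2^l(1+i/d_l)$ for $l\ge0$ and $0\le i<d_l$. Then
$$m_n\ge n,\qquad m_{n+1}/m_n\to1,\qquad\sum_n1/\varphi(m_n)<\infty.$$
Put $s_n=t_{n+1}-t_n=\beta/\varphi(m_{n+1})$, where $\beta\in(0,1/2]$ is small enough that $t_\infty<T$.

On $(t_n,t_{n+1}]$ we require that $N_t\le m_{n+1}$ throughout, and that $N_t=m_{n+1}$ for $t\ge t_n+s_n/2$. Let $\zeta$ be the first time a requirement is violated, with $\zeta=t_\infty$ if none is. Then (R1) holds with $\alpha=\beta/2$.

Let $j_n=m_{n+1}-m_n$. Given $B_n$, the event $B_{n+1}$ says that $N$ has $j_n$ jumps in the first half of the stage and none in the second. So (R2) holds with
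$$k_n=\lambda s_n+j_n\ln\frac2{\lambda s_n}+\ln(j_n!)=O(j_n\ln m_{n+1}).$$
The last estimate uses the polynomial growth of $\varphi$.

Finally, $B_n\subset\{N_T\ge m_n\}$ and $j_n=o(m_n)$. By (12), (R3) holds with $h_n=\frac12m_n\ln m_n$ for $n\geq 1$. ∎

**Example 1.** Let $\delta_t=\ln^p(e+N_t)$ with $p>0$. An optimal model exists for all data satisfying A2 if and only if $p\le1$.

**Theorem 4.** *Let $F:[1,\infty)\to[0,1]$ be nonincreasing, with $I(F)<\infty$. Suppose that the space carries a $\mathbb G$-Poisson process. Then there are a rate $\delta$ satisfying A1 and a nonnegative $\xi\in L^{\exp}$ such that $\mathbb P(\delta^*>x)\le F(x)$ for all large $x$, and $(0,\xi)$ has no optimal model.*

**Proof.** For $l\ge0$ let
$$z_l=\sup\big(\{1\}\cup\{x\ge1:L_F(x)\le l/2\}\big)\in[1,\infty].$$
For $x\ge1$, the number of $l\ge1$ with $z_l<x$ is at most $2L_F(x)$. Integrating against $x^{-2}dx$ gives $\sum_{l\ge1}1/z_l\le2I(F)<\infty$.

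Put $\varphi(0)=1$, and $\varphi(m)=z_l\wedge2^l$ for $2^l\le m<2^{l+1}$. This function is nondecreasing, unbounded and of at most linear growth, and $\sum_l1/\varphi(2^l)<\infty$. By the preceding proof, $\varphi(N)$ has an escape route. Take $\delta=\varphi(N)\mathbf 1_{[0,\zeta]}$ and the claim of Proposition 1(ii).

It remains to check the tail. For $x\ge1$, let $l$ be the least integer with $\varphi(2^l)>x$. Then $z_l>x$, so $L_F(x)\le l/2$. Also $l\to\infty$ as $x\to\infty$. For large $x$, (12) gives
$$\mathbb P(\delta^*>x)\le\mathbb P(N_T\ge2^l)\le\exp(-2^l)\le\exp(-e^{l/2})\le F(x).\qquad∎$$

The same failure occurs without jumps. The next result is proved in the Appendix.

**Proposition 2.** *Let $W$ be a $\mathbb G$-Brownian motion, and let*
$$d\delta_t=(\theta_0-\theta_1\delta_t)\,dt+\sigma\sqrt{\delta_t}\,dW_t,\qquad\delta_0>0,\quad\theta_0\ge0,\quad\theta_1\in\mathbb R,\quad\sigma>0.$$
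*For every $T>0$ this rate has an escape route. Hence all conclusions of Proposition 1 hold.*

## 5. Geometric Case

The data in Section 4 were built for the purpose. We now show that the optimal model also disappears for a linear claim. In the filtration of $N$, this example satisfies Assumptions A1 and A2 of [8] except for the upper bound on $\delta$.

**Theorem 5.** *Let $N$ be a $\mathbb G$-Poisson process of intensity $\lambda>0$. Let $\delta_t=q^{N_t}$, $U=0$ and $\xi=\kappa N_T$, with $q>1$ and $\kappa\ge0$. For every $T>0$, an optimal model exists if and only if*
$$\kappa\le\kappa_c:=\frac{q^{q/(q-1)}\ln q}{q-1}.$$

**Proof.** Put $\ell=\ln q$ and $p(\rho)=e^{-\rho}-e^{-q\rho}$. The function $p$ increases strictly up to its maximum at $\rho^*=\ell/(q-1)$, and $\kappa_c\,p(\rho^*)=\ell$.

*Step 1: reduction to a birth process.* Suppose that functions $v_n$, $n\ge0$, satisfy $|v_n|\le\kappa n+\lambda$ and solve on $[0,T]$ the system
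$$v_n'+q^nv_n=\lambda\big(1-e^{v_n-v_{n+1}}\big),\qquad v_n(0)=\kappa n. \tag{13}$$
Put $\lambda_n^*=\lambda e^{v_n-v_{n+1}}$ and $Y_t=v_{N_t}(T-t)$. Then $Y\in D_0^{\exp}$, and
$$dZ_t^Y=Z_{t-}^Y\big(\lambda^*_{N_{t-}}(T-t)/\lambda-1\big)(dN_t-\lambda\,dt).$$
So $Y$ is the solution, and $Z^*=Z^Y$.

Let $T_n$ be the $n$th jump time, with $T_0=0$ and $T_n=\infty$ if $N_T<n$. The process $Z^*$ is bounded up to $T_n\wedge T$. Hence $\mathbb Q_n=Z^*_{T_n\wedge T}\cdot\mathbb P$ is a probability measure equivalent to $\mathbb P$, and $\mathbb Q_{n+1}=\mathbb Q_n$ on $\mathcal G_{T_n\wedge T}$. For $t\le T$, on $\{T_n\le t\}$,
$$\mathbb Q_{n+1}(T_{n+1}>t\,|\,\mathcal G_{T_n\wedge T})=\exp\Big(-\int_{T-t}^{T-T_n}\lambda_n^*(r)\,dr\Big). \tag{14}$$
Since $\mathbb Q_n(T_n>T)=\mathbb E[Z_T^*;N_T<n]$,
$$1-\mathbb E[Z_T^*]=\lim_n\mathbb Q_n(T_n\le T). \tag{15}$$

*Step 2: barriers.* For a nonincreasing $C^1$ function $g:[0,\infty)\to[0,\kappa]$, put
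$$f_n^g(r)=n\,g(q^nr)e^{-q^nr},\qquad\Delta_g(\rho)=g(\rho)e^{-\rho}-g(q\rho)e^{-q\rho}.$$
With $\rho=q^nr$ we have
$$(f_n^g)'+q^nf_n^g=nq^ng'(\rho)e^{-\rho},\qquad n\Delta_g(\rho)-\kappa\le f_n^g-f^g_{n+1}\le n\Delta_g(\rho).$$
This has two consequences.

(a) Suppose $\Delta_g\le\ell$ everywhere. Then $(f_n^g-\lambda)$ is a subsolution of (13) for all $n\ge0$. Indeed, the left side is at most $-\lambda q^n$, and the right side is at least $\lambda-\lambda q^n$.

(b) Suppose $g(0)=\kappa$, and $g'$ has compact support on which $\Delta_g>\ell$. Then $(f_n^g+\lambda)$ is a supersolution for all $n$ from some $n_0$ on. Where $g'=0$, this follows from $\lambda q^n\ge\lambda$. On the support of $g'$, the term $\lambda e^{n\Delta_g-\kappa}$ exceeds $nq^n\|g'\|_\infty$ for large $n$. For $g\equiv\kappa$ we may take $n_0=0$.

Let $g_-\le g_+$ satisfy (a) and (b) respectively. For $M>n_0$, set $v_M=f_M^{g_-}$ and solve (13) successively for $n=M-1,\dots,0$. The right side of (13) increases with $v_{n+1}$. Comparison for scalar differential equations therefore gives global existence, together with
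$$f_n^{g_-}-\lambda\le v_n\le\kappa ne^{-q^nr}+\lambda\quad\text{for all }n,\qquad v_n\le f_n^{g_+}+\lambda\quad\text{for }n\ge n_0. \tag{16}$$
For fixed $n$, the derivatives $v_n'$ are bounded uniformly in $M$. By the Arzelà–Ascoli theorem and a diagonal argument, the infinite system has a solution satisfying (16). Step 1 applies to it.

*Step 3: the case $\kappa\le\kappa_c$.* Here $0\le\kappa p\le\ell$, so we can take $g_-=g_+\equiv\kappa$. By (16) and the convexity of $u\mapsto e^{nu}$ on $[0,\ell]$,
$$\lambda_n^*(r)\le\lambda e^{2\lambda}e^{n\kappa p(q^nr)}\le\lambda e^{2\lambda}\Big(1+\frac\kappa\ell\,q^np(q^nr)\Big).$$
As $\int_0^\infty p(\rho)d\rho<1$, we get
$$\int_0^T\lambda_n^*(r)\,dr\le\Lambda:=\lambda e^{2\lambda}(T+\kappa/\ell)\quad\text{for all }n.$$
By (14), $\mathbb Q_n(T_n\le T)\le(1-e^{-\Lambda})^n$. By (15), $\mathbb E[Z_T^*]=1$.

*Step 4: the case $\kappa>\kappa_c$.* Fix $\rho_1\in(\rho^*/q,\rho^*)$. Choose $\gamma>0$, and then $\rho_2\in(\rho_1,\rho^*)$, such that
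$$\kappa_c+2\gamma\le\kappa,\qquad\kappa_c\,p(\rho_1)+2\gamma\le\ell,\qquad(\kappa_c+\gamma)\,p(\rho_2)>\ell.$$
Take nonincreasing $C^1$ functions with
$$g_-=\begin{cases}\kappa_c+2\gamma&\text{on }[0,\rho^*/q],\\ \kappa_c&\text{on }[\rho_1,\infty),\end{cases}\qquad g_+=\begin{cases}\kappa&\text{on }[0,\rho_2],\\ \kappa_c+\gamma&\text{on }[\rho^*,\infty).\end{cases}$$
Then $g_-\le g_+$. Conditions (a) and (b) hold for the following reasons.

- For $\rho\le\rho_1$, we have $\Delta_{g_-}\le\kappa_cp(\rho_1)+2\gamma\le\ell$.
- For $\rho\ge\rho_1$, we have $\Delta_{g_-}=\kappa_cp\le\ell$.
- For $\rho\in[\rho_2,\rho^*]$, we have $q\rho>\rho^*$, so $\Delta_{g_+}\ge(\kappa_c+\gamma)p(\rho_2)>\ell$.

Let $r_n=\rho^*q^{-n}$, and consider $n\ge n_0$ with $r_n<T$. On $[r_{n+1},r_n]$, (13) gives
$$(e^{q^nr}v_n)'=e^{q^nr}(\lambda-\lambda_n^*)\ge-e^{\rho^*}\lambda_n^*.$$
Put $\Lambda_n=\int_{r_{n+1}}^{r_n}\lambda_n^*(r)dr>0$. Integrating and using (16), we obtain
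$$e^{\rho^*}\Lambda_n\ge e^{\rho^*/q}v_n(r_{n+1})-e^{\rho^*}v_n(r_n)\ge\gamma n-2\lambda e^{\rho^*}.$$
Thus $\sum_ne^{-\Lambda_n}<\infty$.

Let $J_n=\{T_n\le T-r_n\}$. Then $\mathbb Q_n(J_n)>0$, and (14) with $t=T-r_{n+1}$ gives
$$\mathbb Q_{n+1}(J_{n+1})\ge(1-e^{-\Lambda_n})\,\mathbb Q_n(J_n).$$
So $\mathbb Q_n(J_n)$ stays bounded away from $0$, and (15) gives $\mathbb E[Z_T^*]<1$.

In both cases Theorem 1(iii) concludes the proof. ∎

**Remark 2.** For $\kappa\le\kappa_c$, Step 3 shows that $N_T$ has a geometrically bounded tail under the optimal model. Also $\ln Z_T^*\le\lambda T+\sum_{n<N_T}(n\ell+2\lambda)$. The optimal model therefore has finite relative entropy. So the threshold is the same if one minimizes over the class of models used in [8].

## 6. The Maximization Problem

Fix a pricing measure $\tilde{\mathbb P}\sim\mathbb P$, and consider logarithmic utility of terminal wealth with no consumption. For $x>0$ let
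$$\mathcal A(x)=\{\psi>0:\ \ln\psi\in L^{\exp},\ \mathbb E^{\tilde{\mathbb P}}[\psi]\le x\},\qquad u(x)=\sup_{\psi\in\mathcal A(x)}V(0,\ln\psi).$$
If $I(F_\delta)=\infty$, Theorem 2 gives $u(x)\ge V(0,\ln x)\to\infty$. If $\delta$ has an escape route, Proposition 1 shows that $u$ is bounded above, uniformly in $\tilde{\mathbb P}$. With the rate of Proposition 2, a robust logarithmic investor thus has bounded indirect utility.

The first-order condition of [8] remains sufficient, even when $Z^*$ is not the density of a model.

**Proposition 3.** *Let $\psi^*\in\mathcal A(x)$ satisfy $\mathbb E^{\tilde{\mathbb P}}[\psi^*]=x$, and let $Z^*$ be associated with the data $(0,\ln\psi^*)$. Suppose that, for some $\nu>0$,*
$$S_TZ_T^*/\psi^*=\nu\,d\tilde{\mathbb P}/d\mathbb P. \tag{17}$$
*Then $\psi^*$ is the unique maximizer in $\mathcal A(x)$.*

**Proof.** Let $\psi\in\mathcal A(x)$. Use $Z^*\in\mathcal Z$ as a competitor for the data $(0,\ln\psi)$. By Theorem 1 and (5),
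$$V(0,\ln\psi)-V(0,\ln\psi^*)\le\mathbb E[S_TZ_T^*\ln(\psi/\psi^*)]\le\nu\,\mathbb E^{\tilde{\mathbb P}}[\psi-\psi^*]\le0.$$
The second inequality is strict unless $\psi=\psi^*$ a.s. ∎

**Corollary 1.** *Let $\delta_t=q^{N_t}$ as in Theorem 5. There are $\tilde{\mathbb P}\sim\mathbb P$ and $x>0$ for which the optimal terminal wealth exists and is unique, but the game on $\mathcal A(x)\times\mathcal Q$ has no saddle point.*

**Proof.** Take $\kappa>\kappa_c$ and $\psi^*=e^{\kappa N_T}$. Define $\tilde{\mathbb P}$ by (17), with $\nu=\mathbb E[S_TZ_T^*/\psi^*]\in(0,1]$. Put $x=\mathbb E[S_TZ_T^*]/\nu$. By Proposition 3, $\psi^*$ is the unique maximizer.

In a saddle point $(\psi,\mathbb Q)$, the wealth $\psi$ is a maximizer and $\mathbb Q$ is an optimal model for it. Hence $\mathbb Q$ would be optimal for $(0,\kappa N_T)$, contrary to Theorem 5. ∎

## 7. Appendix: Proof of Proposition 2

Put $X=2\sqrt\delta/\sigma$ and $x=X_0>0$. Until $X$ hits $0$, Itô's formula gives
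$$dX_t=b(X_t)\,dt+dW_t,\qquad b(z)=\frac{2\theta_0/\sigma^2-1/2}{z}-\frac{\theta_1}2z .$$
There is a constant $c$ such that $|b(z)|\le cz$ for $z\ge x/2$.

Let $s_n=t_{n+1}-t_n=\beta/(n+1)^2$, and let $\chi$ be the piecewise linear function with $\chi(t_n)=(n+1)x$. Let $\zeta$ be the first time $t<t_\infty$ at which one of the following occurs:

- $|X_t-\chi(t)|\ge x/4$;
- $t$ is one of the $t_n$, and $|X_t-\chi(t)|>x/8$.

Set $\zeta=t_\infty$ if there is no such time.

*Condition (R1).* On $B_n$, for $t_n\le t\le\zeta\wedge t_{n+1}$, we have $(n+1)x/2\le X_t\le3(n+1)x$. The increase of $A$ over this interval is therefore at most $9\sigma^2x^2\beta/4$. On $B_{n+1}$ it is at least $\alpha:=\sigma^2x^2\beta/16$.

Choose $\beta>0$ so small that $t_\infty<T$, $9\sigma^2x^2\beta/4\le1/2$ and $3c\beta\le1/32$. Then (R1) holds, and on $B_n$
$$\int_{t_n}^{\zeta\wedge t_{n+1}}|b(X_t)|\,dt\le x/32. \tag{18}$$

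*Condition (R2).* On $B_n$, the slope $w=(\chi(t_{n+1})-X_{t_n})/s_n$ is $\mathcal G_{t_n}$-measurable, and $|w|\le2x/s_n$. Suppose that
$$\sup_{0\le s\le s_n}|W_{t_n+s}-W_{t_n}-ws|\le x/16. \tag{19}$$
By (18), up to $\zeta\wedge t_{n+1}$ the process $X_{t_n+s}$ stays within $3x/32$ of the line $X_{t_n}+ws$. This line stays within $x/8$ of $\chi$ and meets it at $t_{n+1}$. So neither stopping rule applies in this stage, and $B_{n+1}$ occurs.

By the Cameron–Martin formula and the symmetry of Wiener measure, the conditional probability of (19) is at least
$$e^{-w^2s_n/2}\,\mathbb P\Big(\sup_{s\le T}|W_s|\le x/16\Big).$$
Thus (R2) holds with $k_n=O((n+1)^2)$.

*Condition (R3).* On $B_{n+1}$ we have $X_{t_{n+1}}-X_{t_n}\ge3x/4$. By (18), $W_{t_{n+1}}-W_{t_n}\ge x/2$ there. Independence of the increments gives
$$\mathbb P(B_n)\le\exp\Big(-\sum_{i<n}\frac{x^2}{8s_i}\Big)\le\exp\Big(-\frac{x^2n^3}{24\beta}\Big).$$
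So (R3) holds with $h_n=x^2n^3/(24\beta)$. ∎
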